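\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Optimal Network Model Averaging without Misspecification by Edge Exchange Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Missing links in a network can be predicted by averaging latent space models of several dimensions. Zhang et al.\ (2025) proved that $K$-fold edge cross-validation gives asymptotically optimal weights when the $M$ candidates have limiting values whose best average has an error of larger order than $NM$, where $N$ is the number of nodes. Their conditions exclude correct models and, in effect, sparse networks. We propose a new rule for weighting the same full-data fits, and prove the same optimality property without limiting values, misspecification or stability. The remainder in our oracle inequality depends on the network size only through the error of a pilot estimator, roughly as its square root. Suppose that $M$ is fixed, edge variances are comparable, and using a quarter of the data does not change the order of the optimal loss. Optimality then holds as soon as this loss is of larger order than the variance of a single edge, and no rule can improve on this threshold. For latent space networks with random degree parameters, optimality holds for arbitrary fitting algorithms, from bounded degrees to dense networks. The oracle inequality extends to multi-layer networks.
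\end{abstract}

\noindent{\it Keywords:} Asymptotic optimality; Latent space model; Link prediction; Sparse network

\section{Introduction}

A network records which pairs of entities in a system are connected. In practice the status of many pairs is unknown, and their connection probabilities must be predicted from the rest. The latent space model of Hoff et al.\ (2002) is a standard tool for this task, and it can be fitted to large networks by projected gradient descent (Ma et al.\ 2020). Its dimension is rarely known. One may select the dimension by edge cross-validation (Li et al.\ 2020), or combine several dimensions in the spirit of frequentist model averaging (Hansen 2007; Hansen and Racine 2012).

Zhang et al.\ (2025) took the second route. They fit $M$ candidates to all observed pairs and choose weights $\hw$ by $K$-fold edge cross-validation. Their main result, Theorem 1, states that $L(\hw)/\inf_wL(w)\to1$ in probability, where $L$ is the squared prediction loss. It rests on two assumptions. First, every fit lies within squared distance $O_p(NM)$ of a limiting value. Second, the smallest loss $\xi^*$ of an average of the limiting values satisfies
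\begin{equation}\label{old}
NM/\xi^*=o(1),\qquad N\max\{D,\log N\}/\xi^*=O(1),
\end{equation}
where $D/N$ bounds the connection probabilities. Thus approximation error must dominate estimation error. This fails if a candidate is correct. It also fails if bias and variance are comparable, which is the situation that motivates averaging. Moreover, if the limiting values are of order $D/N$, like the probabilities they estimate, then $\xi^*=O(D^2)$ and \eqref{old} forces $D\asymp N$.

Related work removes some of these restrictions. Qiu and Zhang (2025) do without the second part of \eqref{old}, but keep limiting values and a dominant approximation error. Li and Le (2024) prove oracle inequalities with logarithmic remainders for arbitrary network estimators. Their candidates and their benchmark are fitted with a fixed fraction of the pairs left out, and the benchmark of Cui and Yang (2026) in regression is also based on a subsample. Guarantees relative to full-data fits are available for structured candidates, such as affine estimators (Bellec 2018; Peng 2026) or a locally regular low-rank estimator under Gaussian noise (Chen et al.\ 2026). These do not cover nonconvex logistic fits with too few or too many dimensions.

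In this paper, we propose edge exchange validation. We keep the candidates, the loss and the random benchmark $\inf_wL(w)$ of Zhang et al.\ (2025), and change only the weights; Remark 3 shows that some change is necessary. The main difficulty is that a correct model has loss of order $N\rho$, where $\rho$ is the edge density. A remainder of order $NM$, that is, $M$ times the square root of the number of pairs, is therefore useless even in dense networks. Our remainder is $\rho M\Lambda^{1/2}$ up to a logarithmic factor, where $\Lambda$ is the standardized error of a pilot estimator (Theorems 1 and 2). When the pilot is built from the candidates themselves and $M$ is fixed, the required order of the optimal loss drops from $N$ to $\rho$ under mild conditions (Theorem 3). For latent space networks, nothing needs to be assumed about the fitting algorithms (Theorem 4). Neither the threshold $\rho$ nor the exponent of $\Lambda$ can be improved in general (Theorem 5).

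Several ingredients are borrowed. Hiding synthetic observations among real ones is the shuffling method of sample amplification (Axelrod et al.\ 2020, 2024), which Feldman et al.\ (2026) apply to data-dependent probability estimation. Our analysis of least squares adapts the leave-one-out arguments of Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018), and the fold size is chosen by the method of Lepski (1990). The step we believe to be new is a recursion that carries a projection residual along a nearly stationary chain of networks. Its update resembles that of Dykstra (1983), and its analysis resembles the potential argument for the perceptron.

\section{Model Averaging Prediction for Single-Layer Networks}

\subsection{Model framework}

Let $\Psi=\{(i,j):1\le i<j\le N\}$ and $n=|\Psi|$. The edge indicators $A_e$, $e\in\Psi$, are independent Bernoulli variables with means $P_e\in[0,\rho]$. The bound $\rho\in(0,1]$ is known, and $\rho=1$ is always allowed. We observe $A$ on a uniformly random set $\Psi_1$ of $n_1$ pairs, drawn independently of $A$, and predict on its complement $\Psi_2$, of size $n_2$. Assume $n_*=\min(n_1,n_2)\ge4$. For $S\subset\Psi$, write $\|V\|_S^2=\sum_{e\in S}V_e^2$.

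A partial network is an array $Y\in\{0,1,*\}^\Psi$, where $*$ marks a missing pair. The data form the partial network $Y_0$, which equals $A$ on $\Psi_1$ and $*$ on $\Psi_2$. The $m$th candidate is an arbitrary map $Y\mapsto\hP_{(m)}(Y)\in[0,\rho]^\Psi$. For $w$ in $\W=\{w\in[0,1]^M:\sum_mw_m=1\}$, put $\hP(w;Y)=\sum_mw_m\hP_{(m)}(Y)$ and $\hP(w)=\hP(w;Y_0)$. The loss and the optimal loss are
\[
L(w)=\|\hP(w)-P\|_{\Psi_2}^2,\qquad L^\circ=\inf_{w\in\W}L(w).
\]

\noindent{\bf Remark 1:} In Zhang et al.\ (2025), the $m$th candidate replaces missing entries by zeros, fits $\operatorname{logit}P_{ij}=\alpha_i+\alpha_j+z_i^\top z_j$ with $z_i\in\mathbb{R}^m$ by projected gradient descent, and rescales and truncates the result. This is covered for any initialization and any number of iterations. Randomized algorithms are covered by conditioning on their seed.

\subsection{Model averaging criterion}\label{sec:crit}

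Ordinary cross-validation meets two obstacles when estimation error matters. Removing a fold changes the distribution of the fits, and weights that suit one set of fits need not suit another. We address the first by replacing the fold with synthetic observations. We address the second by passing a prediction, instead of weights, from one set of fits to the next.

Let $q=\lfloor n_1/4\rfloor$, draw a uniformly random set $\Psi_0\subset\Psi_1$ of $2q$ pairs, and put $\Gamma=\Psi\setminus\Psi_0$. A \emph{pilot} is any estimator $\bar P\in[0,\rho]^\Psi$ computed from $\Psi_0$, the entries of $A$ on $\Psi_0$, and independent randomization. Let $\G$ be the $\sigma$-field that these generate. The candidates continue to use the pairs in $\Psi_0$. Given integers $1\le h\le n_*/2$ and $K\ge1$, proceed as follows, breaking ties by fixed rules.

\begin{enumerate}[Step 1:]
\item Draw $R$ uniformly from $\{1,\dots,K\}$. Write $S_s$ for the set of missing pairs of $Y_s$, so that $S_0=\Psi_2$. For $s=1,\dots,R$, draw independent uniformly random sets $H_s\subset\Gamma\setminus S_{s-1}$ and $I_s\subset S_{s-1}$, each of size $h$. Obtain $Y_s$ from $Y_{s-1}$ by putting $*$ on $H_s$ and independent Bernoulli$(\bar P_e)$ draws on $I_s$.

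\item Set $Q_R=\bar P$. For $s=R,\dots,1$,
\begin{enumerate}[(a)]
\item Let $U_s$ minimize $\|U-Q_s\|_{S_s}$ over $U\in\{\hP(w;Y_s):w\in\W\}$.
\item Let $V_s$ minimize the validation error $\|Y_{s-1}-V\|_{H_s}$ over
\[
\mathcal V_s=\{\hP(w;Y_s)+u(Q_s-U_s):\ w\in\W,\ u\in[0,1]\}.
\]
\item On $S_s\setminus H_s$, let $Q_{s-1}$ be $V_s$ truncated to $[0,\rho]$. Elsewhere let $Q_{s-1}=\bar P$.
\end{enumerate}

\item Let $\hw_{h,K}$ minimize $\|\hP(w)-Q_0\|_{\Psi_2}$ over $w\in\W$.
\end{enumerate}

To choose $h$ and $K$ from the data, define
\[
h_l=\lfloor2^{-l}n_*\rfloor,\qquad K_l=l^2,\qquad v_l=\rho Ml^22^l,\qquad J=\lfloor\log_2n_*\rfloor .
\]
Compute $\hw^{[l]}=\hw_{h_l,K_l}$ for $l=1,\dots,J$, with a common pilot. Let $\widehat l$ be the smallest $l$ such that
\begin{equation}\label{lepski}
\|\hP(\hw^{[l]})-\hP(\hw^{[k]})\|_{\Psi_2}^2\le4v_k\quad\text{for all }k=l,\dots,J.
\end{equation}
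The edge exchange weights are $\hw=\hw^{[\widehat l\,]}$. Each candidate is refitted $O(\log^3N)$ times, and every minimization above is a convex quadratic program in at most $M+1$ variables.

The \emph{default pilot} is constructed as follows. Split $\Psi_0$ at random into sets $\Psi_a$ and $\Psi_b$ of size $q$, and let $Y_a$ equal $A$ on $\Psi_a$ and $*$ elsewhere. Let $\widetilde A$ be the symmetric matrix equal to $(n/q)A$ on $\Psi_a$ and to zero elsewhere. Take its best approximation of rank at most $r=\lceil N^{1/2}/M\rceil$ in Frobenius norm, truncate the entries to $[0,\rho]$, and call the result $\hP_{\rm sp}$. Then $\bar P$ is the convex combination of $\hP_{(1)}(Y_a),\dots,\hP_{(M)}(Y_a)$ and $\hP_{\rm sp}$ that is closest to $A$ in $\|\cdot\|_{\Psi_b}$.

\subsection{Theoretical property}

We begin with a finite-sample inequality, deduce asymptotic optimality from it, and then show which conditions cannot be removed. Limits are taken as $N\to\infty$ with $n_*/n$ bounded away from zero. The quantities $P$, $\rho$, $M$ and the candidates may vary with $N$. For random $X'$, the notation $X=O_p(X')$ means that $X/X'$ is bounded in probability. The standardized error of the pilot is
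\[
\Lambda=\sum_{e\in\Gamma}\lambda_e,\qquad \lambda_e=\frac{(\bar P_e-P_e)^2}{P_e(1-P_e)}\in[0,\infty],\quad\text{with }0/0=0.
\]

\begin{theorem}\label{t1}
Let $\psi:[0,\infty)\to[0,1]$ be nondecreasing and concave, with Lipschitz constant $c_\psi$. For any candidates and any pilot,
\begin{equation}\label{main}
E\big[\psi\{L(\hw_{h,K})\}-\psi(L^\circ)\mid\G\big]\le\frac1K+\frac{2h\Lambda^{1/2}}{n_1}+40\,c_\psi\,\rho M\,\frac nh .
\end{equation}
\end{theorem}

The variable inside the expectation is nonnegative, so Theorem \ref{t1} compares the two losses on the same realization of the network. The second term is the price of the synthetic entries, and the third is the price of validating on only $h$ pairs. Rule \eqref{lepski} balances them without knowledge of $\Lambda$. The resulting remainder is
\[
\tau=\rho M(1+\Lambda)^{1/2}\log^2(2+\Lambda).
\]

\begin{assumption}\label{a1}
$\tau/L^\circ\to0$ in probability.
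\end{assumption}

Assumption \ref{a1} concerns the realized optimal loss, which includes estimation error, so it is compatible with correct models. Because of the square root, the pilot may be far less accurate than the optimal average.

\begin{theorem}\label{t2}
For any candidates, any pilot and every fixed $\epsilon>0$,
\[
L(\hw)\le(1+\epsilon)L^\circ+O_p(\tau).
\]
In particular, under Assumption \ref{a1},
\begin{equation}\label{opt}
\frac{L(\hw)}{\inf_{w\in\W}L(w)}\to1\quad\text{in probability.}
\end{equation}
\end{theorem}

\noindent{\bf Remark 2:} The regime of Zhang et al.\ (2025) needs no informative pilot. Their proof proceeds through $L^\circ/\xi^*\to1$. Suppose only that this ratio and its inverse are $O_p(1)$, that $NM/\xi^*\to0$, and that the average of the odds $P_e/(1-P_e)$ is bounded. Take $\rho=1$, $\bar P=0$, $K\to\infty$, $h=\lceil N(NM/\xi^*)^{1/2}\rceil$ and $\psi(x)=x/(x+\xi^*)$. Then $\Lambda=O(n)$, the right side of \eqref{main} tends to zero, and $L(\hw_{h,K})/L^\circ\to1$ in probability.

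\medskip
We next go far below the level $NM$. Let $L_a^\circ=\inf_{w\in\W}\|\hP(w;Y_a)-P\|^2_{\Psi\setminus\Psi_a}$ be the optimal loss when only a quarter of the observed pairs is used.

\begin{assumption}\label{a2}
$P_e(1-P_e)\ge c_0\rho$ for all $e\in\Psi$ and some constant $c_0>0$.
\end{assumption}

\begin{assumption}\label{a3}
$L^\circ/\rho\to\infty$ in probability, and $M^2(M+L_a^\circ/\rho)=O_p\{(L^\circ/\rho)^{2-\gamma}\}$ for some constant $\gamma\in(0,1)$.
\end{assumption}

Under Assumption \ref{a2}, $\rho$ is the order of the variance of one edge. For fixed $M$, the second part of Assumption \ref{a3} allows the loss, measured in this unit, to be almost squared when three quarters of the data are discarded. At the usual parametric and nonparametric rates it is only multiplied by a constant.

\begin{theorem}\label{t3}
With the default pilot, Assumptions \ref{a2} and \ref{a3} imply \eqref{opt}. In particular, if Assumption \ref{a2} holds, $M$ is fixed and $L_a^\circ=O_p(L^\circ)$, then \eqref{opt} holds whenever $L^\circ/\rho\to\infty$ in probability.
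\end{theorem}

Theorem \ref{t3} places no latent structure on $P$. If there is such structure, all conditions on the behavior of the candidates can be dropped.

\begin{assumption}\label{a4}
$P_{ij}=\nu g(\alpha_i+\alpha_j+z_i^\top z_j)$, where $g(x)=\exp(x)/\{1+\beta\exp(x)\}$ and $N^{-1}\le\nu\le\beta\le1$. The $\alpha_i$ are independent and uniform on $(-1,1)$, and the framework of Section 2.1 holds conditionally on them. The vectors $z_i\in\mathbb{R}^{d_0}$, the numbers $\nu,\beta,\rho$ and the candidate maps are nonrandom. For constants $C_0$ and $C_1$, we have $\|z_i\|\le C_0$ and $\nu g(2+C_0^2)\le\rho\le C_1\nu$.
\end{assumption}

The case $\beta=\nu$ is the logistic latent space model with intercept $\log\nu$. The case $\beta=1$ gives rescaled logistic probabilities, as in the simulations of Zhang et al.\ (2025). Expected degrees are of order $N\nu$ and may be bounded. The randomness of $\alpha$ serves only to prevent a candidate from having the truth built in.

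\begin{theorem}\label{t4}
Suppose that Assumption \ref{a4} holds, and that either
\begin{enumerate}[(i)]
\item $d_0$ is fixed and $M\le N^{1/2-\gamma}$ for some constant $\gamma>0$, or
\item $d_0$ is an arbitrary sequence and $M=N^{o(1)}$.
\end{enumerate}
Then, with the default pilot, \eqref{opt} holds for arbitrary candidates.
\end{theorem}

Theorem \ref{t4} covers both $M<d_0$ and $M\ge d_0$. In the latter case, for the candidates of Remark 1, the average is asymptotically at least as accurate as the full-data fit of the true dimension. We now turn to lower bounds.

\begin{theorem}\label{t5}
Let $M=2$ and let $N$ be large. In each case below there are candidates and a finite family $\mathcal P$ of probability matrices with the stated properties, such that every weight rule $\widetilde w$, possibly randomized, satisfies
\[
\max_{P\in\mathcal P}\Pr\{L(\widetilde w)\ge2L^\circ\}\ge1/20.
\]
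\begin{enumerate}[(a)]
\item $\rho\in[1/n,1]$ is given, Assumption \ref{a2} holds, and $L^\circ\asymp L_a^\circ\asymp\rho$.
\item $\rho=1$, $L^\circ\asymp L_a^\circ\asymp n$, and $\Lambda^{1/2}\le n$ for every pilot.
\end{enumerate}
\end{theorem}

Part (a) shows that the condition $L^\circ/\rho\to\infty$ in Theorem \ref{t3} is sharp. Part (b) shows that the exponent $1/2$ in $\tau$ cannot be lowered in Theorem \ref{t2}, and that Assumption \ref{a2} cannot be deleted from Theorem \ref{t3}.

\medskip
\noindent{\bf Remark 3:} Theorem \ref{t3} is false for cross-validation weights, whatever the number of folds. Let $P_e=1/2$, $\rho=1$ and $\eta=N^{-1/2}$. Let two candidates return the constants $1/2+\eta$ and $1/2+2\eta$, in this order if $n_1$ pairs are observed and in the reverse order otherwise. Both lie within squared distance $O(N)$ of $P$, and $L^\circ\asymp L_a^\circ\asymp N$. The mean of the observed entries is $1/2+O_p(1/N)$. Hence, with probability tending to one, cross-validation gives all weight to the second candidate and incurs loss $4L^\circ$. For a fixed number of folds, Arlot (2008) shows suboptimality for ordinary regression estimators as well.

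\section{Model Averaging Prediction for Multi-Layer Networks}

\subsection{Model framework and criterion}

Now let there be $T$ layers with a common observed set $\Psi_1$. Each $A_e\in\{0,1\}^T$ has independent coordinates with mean vector $P_e\in[0,\rho]^T$. The candidates and the pilot take values in $([0,\rho]^T)^\Psi$ and may use all layers jointly. Squared norms are summed over layers, and the loss and the optimal loss are denoted by $L_\dagger$ and $L_\dagger^\circ$. Put
\[
\rho_\dagger=\rho\max(1,T\rho),\qquad
\lambda_e=\prod_{t=1}^T\bigg\{1+\frac{(\bar P^{(t)}_e-P^{(t)}_e)^2}{P^{(t)}_e(1-P^{(t)}_e)}\bigg\}-1,\qquad
\Lambda_\dagger=\sum_{e\in\Gamma}\lambda_e .
\]
For $T=1$ these reduce to $\rho$, $\lambda_e$ and $\Lambda$. We apply the procedure of Section \ref{sec:crit}, exchanging a pair in all layers at once and drawing the synthetic coordinates independently. In \eqref{lepski} we use $v_l=\rho_\dagger Ml^22^l$. Call the resulting weights $\hw_\dagger$.

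\subsection{Theoretical property}

\begin{theorem}\label{t6}
Let $\tau_\dagger=\rho_\dagger M(1+\Lambda_\dagger)^{1/2}\log^2(2+\Lambda_\dagger)$. For any candidates, any pilot and every fixed $\epsilon>0$, we have $L_\dagger(\hw_\dagger)\le(1+\epsilon)L_\dagger^\circ+O_p(\tau_\dagger)$. If $\tau_\dagger/L_\dagger^\circ\to0$ in probability, then $L_\dagger(\hw_\dagger)/L_\dagger^\circ\to1$ in probability.
\end{theorem}

If $T$ is fixed and every layer satisfies Assumption \ref{a2}, then $\Lambda_\dagger$ is of the order of the sum of the single-layer pilot errors. The remainder again grows only like the square root of that sum, up to the logarithmic factor.

\section{Discussion}

Asymptotic optimality of network model averaging does not require misspecified candidates, convergent algorithms or a dense network. It is enough to have a pilot whose standardized error is somewhat smaller than $(L^\circ/(\rho M))^2$. Such a pilot can be built from the candidates themselves or, for latent space networks, by a spectral method.

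Some questions remain open. We have not shown that the dependence on $M$ is sharp. The example in Theorem \ref{t5}(b) uses probabilities near zero and one, so it does not settle the best exponent under Assumption \ref{a2}. Our proofs also use uniform sampling of the observed pairs. Finally, the constants in the procedure were chosen for the proofs, and we have not studied its numerical performance.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Section S1 proves Theorems 1--6. Section S2 verifies Assumption \ref{a1} for latent space networks. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Proof of Theoretical Results}

\subsection{Proof of Theorem 1}

We need three lemmas. The last two are stated for $T$ layers, and the single-layer case is $T=1$.

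\begin{lemma}\label{l1}
Let $U$ and $U^\circ$ be the projections of $Q$ and $P$ onto a compact convex subset of a Euclidean space. Then
\[
\|U^\circ+Q-U-P\|^2\le\|Q-P\|^2-\|U-P\|^2+\|U^\circ-P\|^2 .
\]
\end{lemma}

\pf Write $Q-P=(U-P)+(Q-U)$ and expand. The left side minus the right side equals $2\langle Q-U,U^\circ-U\rangle$, which is nonpositive because $U$ is the projection of $Q$. \done

\begin{lemma}\label{l2}
Let $S\subset\Psi$ be fixed. Let $\mathcal V$ be a fixed nonempty compact convex set of arrays on $S$, with entries in $[-\rho,2\rho]$, whose linear span has dimension at most $d$. Let $H$ be a uniformly random subset of $S$ of size $h$, independent of $A$, where $1\le h<|S|$. Let $\widehat V_H$, a function of $H$ and $(A_e)_{e\in H}$, minimize $\|A-V\|_H$ over $\mathcal V$. Then
\[
E\|\widehat V_H-P\|^2_{S\setminus H}\le\min_{V\in\mathcal V}\|V-P\|_S^2+20\rho_\dagger d\,|S|/h .
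\]
\end{lemma}

\pf Let $G$ be a uniformly random subset of $S$ of size $h+1$, and let $\widehat V$ minimize $\|A-V\|_G$ over $\mathcal V$. For $e\in G$, put
\[
V^e=\widehat V_{G\setminus\{e\}},\qquad \zeta_e=V^e_e-A_e,\qquad \Delta_e=|A_e-V_e^e|^2-|A_e-\widehat V_e|^2,
\]
where $|\cdot|$ is the norm of $\mathbb{R}^T$. Since $\widehat V$ is a projection onto a convex set and $V^e$ is optimal on $G\setminus\{e\}$,
\begin{equation}\label{sc}
\|V^e-\widehat V\|_G^2\le\|A-V^e\|_G^2-\|A-\widehat V\|_G^2\le\Delta_e .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $\mathcal V$ to $G$, and let $\Pi_{ee}$ be its $T\times T$ diagonal blocks. These depend only on $G$, and $\sum_{e\in G}\operatorname{tr}\Pi_{ee}\le d$. The restriction of $V^e-\widehat V$ lies in the range of $\Pi$. Convexity, the Cauchy--Schwarz inequality and \eqref{sc} therefore give
\[
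\Delta_e\le2\zeta_e^\top(V^e_e-\widehat V_e)\le2(\zeta_e^\top\Pi_{ee}\zeta_e)^{1/2}\Delta_e^{1/2},
\]
so that $\Delta_e\le4\zeta_e^\top\Pi_{ee}\zeta_e$. Given $G$ and the entries of $A$ other than $A_e$, the vector $\zeta_e$ has covariance at most $\rho I$ and a mean of squared norm at most $4T\rho^2$. Hence
\[
E\sum_{e\in G}\Delta_e\le4(\rho+4T\rho^2)d\le20\rho_\dagger d.
\]

For fixed $V\in\mathcal V$, optimality of $\widehat V$ gives $\sum_{e\in G}|A_e-V^e_e|^2\le\|A-V\|_G^2+\sum_{e\in G}\Delta_e$. Given $G$, the fit $V^e$ is independent of $A_e$. The variances of the $A_e$ thus cancel on taking expectations, and
\[
E\sum_{e\in G}|V_e^e-P_e|^2\le\frac{h+1}{|S|}\|V-P\|_S^2+20\rho_\dagger d .
\]
If $e$ is uniform in $G$, then $G\setminus\{e\}$ is distributed as $H$, and $e$ is uniform on its complement in $S$. So the left side equals $(h+1)(|S|-h)^{-1}E\|\widehat V_H-P\|^2_{S\setminus H}$. Multiplying by $(|S|-h)/(h+1)$ proves the lemma. \done

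Put $b=n_1-2q\ge n_1/2$ and $\delta=h/b$. Part (b) of the next lemma is a version of the shuffling bound of Axelrod et al.\ (2024) for observations that are not identically distributed.

\begin{lemma}\label{l3}
The following hold conditionally on $\G$.
\begin{enumerate}[(a)]
\item $I_1$ is a uniform subset of $\Gamma$ of size $h$. Given $Y_1$, the set $H_1$ is a uniform subset of $S_1$ of size $h$, and it is independent of $(A_e)_{e\in S_1}$, which has its original law.
\item The total variation distance between the laws of $Y_1$ and $Y_0$ is at most $\delta\Lambda_\dagger^{1/2}$.
\end{enumerate}
\end{lemma}

\pf The sets $S_0\setminus I_1$, $H_1$, $I_1$ and the remainder of $\Gamma$ form a uniformly random ordered partition with prescribed sizes, independent of $(A_e)_{e\in\Gamma}$. The union of the first two is $S_1$. Thus $S_1$ has the law of $S_0$, and given $S_1$ the sets $H_1\subset S_1$ and $I_1\subset\Gamma\setminus S_1$ are independent and uniform. The network $Y_1$ is determined by $S_1$, $I_1$, the synthetic draws and the entries of $A$ outside $S_1$. This gives (a).

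For (b), assume $\Lambda_\dagger<\infty$. It suffices to compare $Y_1$ given $S_1=S$ with $Y_0$ given $S_0=S$. Let $f_e$ be the likelihood ratio of a synthetic entry to a real entry at $e$. Under the real law the $f_e$ are independent, with $Ef_e=1$ and $Ef_e^2=1+\lambda_e$. The likelihood ratio of the two networks is $f=E_I\prod_{e\in I}f_e$, where $I$ is a uniform subset of size $h$ of the $b$ pairs in $\Gamma\setminus S$. Let $I'$ be an independent copy of $I$. Since $\Pr(F\subset I)\le\delta^{|F|}$,
\[
Ef^2=E\prod_{e\in I\cap I'}(1+\lambda_e)=\sum_{F\subset\Gamma\setminus S}\Pr(F\subset I)^2\prod_{e\in F}\lambda_e\le\prod_{e\in\Gamma}(1+\delta^2\lambda_e)\le\exp(\delta^2\Lambda_\dagger).
\]
By Jensen's inequality the Kullback--Leibler divergence is at most $\log Ef^2$, and Pinsker's inequality gives (b). \done

We now prove Theorem \ref{t1}, working conditionally on $\G$. We may assume $\delta\Lambda^{1/2}\le1$, since otherwise the right side of \eqref{main} exceeds one. Continue Step 1 indefinitely to obtain a time-homogeneous Markov chain $\bY=(Y_0,Y_1,\dots)$, and let $\bY'=(Y_1,Y_2,\dots)$. Both sequences are generated from their first terms by the same kernel. By Lemma \ref{l3}(b), every function $F$ with values in $[0,1]$ satisfies
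\begin{equation}\label{shift}
EF(\bY')\le EF(\bY)+\delta\Lambda^{1/2}.
\end{equation}

Since $H_s=S_s\setminus S_{s-1}$, Steps 2 and 3 are functions of $R$ and $\bY$. For the run with $R=k$, write $\phi_k(\bY)=\|Q_0-P\|_{S_0}^2$, and let $L_k(\bY)$ be the loss of the resulting weights. Regard $L^\circ$ as a function of $\bY$ too, and put
\[
\chi_k=\min\{L^\circ,\ \phi_k-L_k+L^\circ\},
\]
which is nonnegative by Lemma \ref{l1}. We claim that
\begin{equation}\label{conc}
\psi(L_k)-\psi(L^\circ)\le\psi(\phi_k)-\psi(\chi_k).
\end{equation}
If $\phi_k\ge L_k$, then $\chi_k=L^\circ$ and \eqref{conc} follows from monotonicity. Otherwise $[\chi_k,\phi_k]$ is a translate of $[L^\circ,L_k]$ to the left, and \eqref{conc} follows from concavity.

Next consider the run with $R=k+1$. Its arrays $Q_1$ and $U_1$ are functions of $\bY'$. On $S_1$ they coincide with the array $Q_0$ and the final prediction of the run of length $k$ on $\bY'$. Let $U_1^\circ$ be an average of the fits to $Y_1$ that is closest to $P$ on $S_1$. The class $\mathcal V_1$ contains $U_1^\circ$ and $U_1^\circ+Q_1-U_1$, so Lemma \ref{l1} gives
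\[
\min_{V\in\mathcal V_1}\|V-P\|_{S_1}^2\le\chi_k(\bY').
\]
This class is compact and convex, has entries in $[-\rho,2\rho]$, and spans at most $M+1$ dimensions. Moreover, $Y_0=A$ on $H_1$. The networks $Y_2,Y_3,\dots$ are generated from $Y_1$ with fresh randomness, so Lemma \ref{l3}(a) remains true given $\bY'$. Applying Lemma \ref{l2} to $X=\|V_1-P\|^2_{S_1\setminus H_1}$, we obtain
\begin{equation}\label{X}
E(X\mid\bY')\le\chi_k(\bY')+20\rho(M+1)n_2/h .
\end{equation}
Truncation does not increase the error, and $S_0=(S_1\setminus H_1)\cup I_1$. Hence $\phi_{k+1}(\bY)\le X+\|\bar P-P\|^2_{I_1}$, where
\begin{equation}\label{imp}
E\|\bar P-P\|_{I_1}^2=\frac h{|\Gamma|}\|\bar P-P\|_\Gamma^2\le\delta\rho\Lambda\le\frac\rho\delta=\frac{\rho b}h .
\end{equation}
The remainders in \eqref{X} and \eqref{imp} sum to at most $40\rho Mn/h$. The Lipschitz property, Jensen's inequality given $\bY'$, and then \eqref{shift} yield
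\[
E\psi\{\phi_{k+1}(\bY)\}\le E\psi\{\chi_k(\bY)\}+\delta\Lambda^{1/2}+40c_\psi\rho Mn/h .
\]
Together with \eqref{conc}, and with all functions now evaluated at $\bY$, this gives
\[
E\{\psi(L_k)-\psi(L^\circ)\}\le E\psi(\phi_k)-E\psi(\phi_{k+1})+\delta\Lambda^{1/2}+40c_\psi\rho Mn/h .
\]
Average over $k=1,\dots,K$. The differences telescope and contribute at most $1/K$, while $\delta\le2h/n_1$. This proves Theorem \ref{t1}. \done

\subsection{Proof of Theorem 2}

There is nothing to prove when $\Lambda=\infty$. Fix $\varepsilon\in(0,1]$ and an integer $a\ge1$, and let $l_0=a+\lceil\frac12\log_2(1+\Lambda)\rceil$, which is $\G$-measurable. Then $v_{l_0}\le C_a\tau$, with $C_a$ depending only on $a$. For $l\le J$, define
\[
\mathcal B_l=\{L^\circ\le v_l/\varepsilon,\ L(\hw^{[l]})-L^\circ>v_l\}.
\]
Take $\psi(x)=\min\{1,\varepsilon x/(2v_l)\}$. On $\mathcal B_l$ we have $\psi\{L(\hw^{[l]})\}-\psi(L^\circ)\ge\varepsilon/2$. Since $2^{-l-1}n_*\le h_l\le2^{-l}n_1$, Theorem \ref{t1} and Markov's inequality give
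\[
\Pr(\mathcal B_l\mid\G)\le\frac2\varepsilon\Big(\frac1{l^2}+2^{1-l}\Lambda^{1/2}\Big)+\frac{80n}{n_*l^2}.
\]
Therefore $\mathcal B=\bigcup_{l_0\le l\le J}\mathcal B_l$ has probability at most $C/(\varepsilon a)$, where $C$ depends only on the bound for $n/n_*$.

Let $l^*$ be the smallest integer $l\ge l_0$ with $v_l\ge\varepsilon L^\circ$. As $v_{l+1}\le8v_l$, we have $v_{l^*}\le\max(v_{l_0},8\varepsilon L^\circ)$. Let $U^\circ$ be an average attaining $L^\circ$. We show that, outside $\mathcal B$ and for large $N$,
\begin{equation}\label{close}
\|\hP(\hw)-U^\circ\|_{\Psi_2}\le3v_{l^*}^{1/2}.
\end{equation}
If $l^*>J$, then $v_{l^*}\ge\rho(J+1)^2n_*\ge\rho^2n_2$, and \eqref{close} is trivial. If $l^*\le J$, the projection property of $U^\circ$ gives
\[
\|\hP(\hw^{[k]})-U^\circ\|_{\Psi_2}^2\le L(\hw^{[k]})-L^\circ\le v_k,\qquad k=l^*,\dots,J.
\]
By the triangle inequality $l^*$ satisfies \eqref{lepski}, so $\widehat l\le l^*$. Using \eqref{lepski} with $l=\widehat l$ and $k=l^*$, we obtain \eqref{close}.

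Hence $L(\hw)^{1/2}\le(1+9\varepsilon^{1/2})(L^\circ)^{1/2}+3v_{l_0}^{1/2}$. It follows that, with probability at least $1-C/(\varepsilon a)$,
\[
L(\hw)\le(1+\varepsilon)(1+9\varepsilon^{1/2})^2L^\circ+9(1+\varepsilon^{-1})C_a\tau .
\]
Choosing first $\varepsilon$ small and then $a$ large proves the first claim, uniformly in $P$ and in the candidates. Since $L(\hw)\ge L^\circ$, Assumption \ref{a1} gives \eqref{opt}. \done

\subsection{Proof of Theorem 3}

Apply Lemma \ref{l2} conditionally on $Y_a$, with $S=\Psi\setminus\Psi_a$, $H=\Psi_b$, and $\mathcal V$ the convex hull of the $M+1$ estimators that define the default pilot. Then $S\setminus H=\Gamma$, and
\[
E\big(\|\bar P-P\|_\Gamma^2\mid Y_a\big)\le\min\{L_a^\circ,\|\hP_{\rm sp}-P\|_\Psi^2\}+20\rho(M+1)n/q.
\]
Assumption \ref{a2} and the conditional Markov inequality give
\begin{equation}\label{pilot}
1+\Lambda=O_p\big(M+\rho^{-1}\min\{L_a^\circ,\|\hP_{\rm sp}-P\|_\Psi^2\}\big).
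\end{equation}
Write $\ell=L^\circ/\rho$. By Assumption \ref{a3}, $M^2(1+\Lambda)=O_p(\ell^{2-\gamma})$ and $\ell\to\infty$ in probability. Thus $\tau/L^\circ=O_p(\ell^{-\gamma/2}\log^2\ell)=o_p(1)$, and Theorem \ref{t2} applies. \done

\subsection{Proof of Theorem 4}

Section S2.1 shows that $N\rho/L^\circ=O_p(1)$, and Section S2.2 shows that $\tau=o_p(N\rho)$. Hence Assumption \ref{a1} holds. The probability bound in the proof of Theorem \ref{t2} is uniform in $P$, so it can be applied conditionally on $\alpha$ and integrated. \done

\subsection{Proof of Theorem 5}

(a) Let $\eta=(\rho/n)^{1/2}/4$, so that $\eta\le\rho/4$. Let $\mathcal P$ consist of the two constant matrices $\rho/2\pm\eta$, and let the candidates be the constants $\rho/2\pm\eta/2$. Then $P_e(1-P_e)\ge3\rho/16$, $L^\circ=n_2\eta^2/4$ and $L_a^\circ=(n-q)\eta^2/4$. A rule that gives weight at most $1/2$ to the better candidate has loss at least $4L^\circ$. The Kullback--Leibler divergence between the two laws of $Y_0$ is at most $n(2\eta)^2/(3\rho/16)=4/3$. For two laws at divergence at most $\kappa$, every test has maximal error probability at least $\exp(-\kappa)/4$ (Tsybakov 2009, Theorem 2.2). Here this exceeds $1/20$.

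(b) We use Shannon's random coding argument. Draw $B=2^{n_1}$ independent uniform words $c^1,\dots,c^B\in\{0,1\}^\Psi$, and put $P^x_e=1/n+(1-2/n)c^x_e$. Under $P^x$, the network is $c^x$ with each entry flipped independently with probability $1/n$. If exactly two indices $x'<x''$ have words that agree with the observed entries of $Y$, let the candidates be $1/4+c^{x'}/2$ and $1/4+c^{x''}/2$. Otherwise let both be $1/2$. Every average has error at least $1/4-1/n$ at every pair, so $L^\circ\asymp L_a^\circ\asymp n$. Also $\lambda_e\le n$ for every pilot.

Draw the true index $x$ uniformly. Let $\mathcal E$ be the event that no observed entry is flipped, that exactly one other index has a word agreeing with $c^x$ on $\Psi_1$, and that this word differs from $c^x$ on at least $n_2/3$ pairs of $\Psi_2$. Averaging also over the words,
\[
\Pr(\mathcal E)=(1-1/n)^{n_1}(1-1/B)^{B-1}\Pr\{\mathrm{Bin}(n_2,1/2)\ge n_2/3\}\ge\exp(-2)-o(1).
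\]
Fix words for which $\Pr(\mathcal E)$ is at least this average, and let $\mathcal P=\{P^1,\dots,P^B\}$. Given $Y_0$ and $\mathcal E$, the two indices are equally likely to be the true one. So, with conditional probability at least $1/2$, the candidate of the true index receives weight at most $1/2$. On $\mathcal E$ we have $L^\circ=n_2(1/4-1/n)^2$, and such a weight at least doubles the error wherever the two words differ. The loss is then at least $(2/3+4/3)L^\circ$. As $\exp(-2)/2>1/20$, some $P^x$ has the required property. \done

\subsection{Proof of Theorem 6}

Lemmas \ref{l1}--\ref{l3} hold for $T$ layers. In the proof of Theorem \ref{t1}, inequality \eqref{shift} holds with $\Lambda_\dagger$ and \eqref{X} holds with $\rho_\dagger$. Inequality \eqref{imp} holds with $\Lambda_\dagger$ because $\prod_t(1+x_t)-1\ge\sum_tx_t$ for $x_t\ge0$, which gives $|\bar P_e-P_e|^2\le\rho\lambda_e$. Hence \eqref{main} holds with $\rho_\dagger$ and $\Lambda_\dagger$. The proof of Theorem \ref{t2} then applies with the same substitutions. In the case $l^*>J$, it uses $v_{l^*}\ge\rho_\dagger n\ge T\rho^2n_2$. \done

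\section{Verification of Assumption 1 for Latent Space Networks}

We work under the conditions of Theorem \ref{t4}. Put $\mu=2+C_0^2$ and $\Theta_{ij}=\alpha_i+\alpha_j+z_i^\top z_j\in[-\mu,\mu]$. On this interval $g$ and $g'$ lie between positive constants, uniformly in $\beta$, and $\nu g\le\exp(\mu)/\{1+\exp(\mu)\}$. Hence $\rho\asymp\nu$ and Assumption \ref{a2} holds.

\subsection{A lower bound for the optimal loss}

Fix $\varepsilon\in(0,1)$; the constants below do not depend on it. Let $\eta=1/\lceil(N\nu/\varepsilon)^{1/2}\rceil$, so that $\varepsilon/4\le N\nu\eta^2\le\varepsilon$. Cut $(-1,1)$ into $2/\eta$ consecutive intervals of length $\eta$. For $i\le N'=\lfloor N/2\rfloor$, let $\omega_i=1$ if $\alpha_i$ lies in an even-numbered interval, and let $\omega_i=0$ otherwise. The $\omega_i$ are independent fair coins, independent of the variables $\alpha_i-\eta\omega_i$.

Condition on the latter variables, on $(\alpha_j)_{j>N'}$ and on $\Psi_2$. By Hoeffding's inequality for sampling without replacement, with probability tending to one each $i\le N'$ has at least $cN$ pairs $(i,j)\in\Psi_2$ with $j>N'$. Assume this, and call these pairs block $i$.

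Changing $\omega$ changes each $P_e$ by at most $C\nu\eta$. So the Kullback--Leibler divergence between any two laws of $Y_0$ is at most $Cn\nu\eta^2\le C\varepsilon N$. The mutual information $\mathcal I$ of $\omega$ and $Y_0$ obeys the same bound.

On block $i$, the matrix $P$ depends on $\omega$ only through $\omega_i$. Its two versions are at squared distance at least $cN\nu^2\eta^2\ge4c_1\varepsilon\nu$, for a constant $c_1>0$. A fixed array $Q$ therefore has squared error at least $c_1\varepsilon\nu$ on this block for at least one value of $\omega_i$. It follows that
\[
\Pr\{\|Q-P\|^2_{\Psi_2}\le c_1\varepsilon\nu N'/4\}\le\Pr\{\mathrm{Bin}(N',1/2)\le N'/4\}\le\exp(-N'/8).
\]
Rounding the weights down to multiples of $N^{-2}$ produces at most $(N^2+1)^M$ vectors. It moves $\hP(w)$ by at most $\rho$ in $\|\cdot\|_{\Psi_2}$, and $\rho^2=o(N\nu)$.

Consider the event $\mathcal E=\{L^\circ\le c_1\varepsilon\nu N'/16\}$, which is determined by $(\omega,Y_0)$. Let $\pi$ be its probability under the product of the marginal laws of $\omega$ and $Y_0$. Under this product law the fits are independent of $\omega$, so for large $N$,
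\[
\pi\le(N^2+1)^M\exp(-N'/8)\le\exp(-N/20).
\]
The data processing inequality gives Fano's bound $\Pr(\mathcal E)\log(1/\pi)\le\mathcal I+\log2$. Thus $\limsup_N\Pr(\mathcal E)\le C\varepsilon$. Since $\varepsilon$ is arbitrary, $N\rho/L^\circ=O_p(1)$.

\subsection{An upper bound for the pilot error}

The argument follows the spectral method of Chatterjee (2015) and its combination with polynomial approximation in Xu (2018). Regard $P=\nu g(\Theta)$ as a full $N\times N$ matrix. Let $\widehat B$ be the rank-$r$ approximation of $\widetilde A$, and let $B$ be any matrix of rank at most $r$. Then
\[
\|\widehat B-P\|_F^2-\|B-P\|_F^2\le2\langle\widetilde A-P,\widehat B-B\rangle\le2(2r)^{1/2}\|\widetilde A-P\|_2\,\big(\|\widehat B-P\|_F+\|B-P\|_F\big).
\]
Since truncation does not increase the error,
\begin{equation}\label{sp}
\|\hP_{\rm sp}-P\|_\Psi\le\|B-P\|_F+2(2r)^{1/2}\|\widetilde A-P\|_2 .
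\end{equation}

We use Theorem 5.2 of Lei and Rinaldo (2015) in the following form. If a graph has independent edges with probabilities at most $\rho$, its adjacency matrix is within $C(N\rho+\log N)^{1/2}$ of its mean in spectral norm, with probability at least $1-N^{-3}$. Apply this after retaining each pair independently with probability $q/n$. The number of retained pairs equals its mode $q$ with probability at least $1/(n+1)$, and given this event the retained set is distributed as $\Psi_a$. The diagonal of $P$ contributes at most $\rho$ to the spectral norm. As $N\rho\ge c$, we obtain $\|\widetilde A-P\|_2^2=O_p(N\rho\log N)$. By \eqref{pilot}, \eqref{sp} and $r\le2N^{1/2}/M$,
\begin{equation}\label{Lam}
M^2(1+\Lambda)=O_p\Big(MN^{3/2}\log N+M^2\rho^{-1}\min_{\operatorname{rank}B\le r}\|B-P\|_F^2\Big).
\end{equation}

It remains to approximate $P$. On the strip $|\operatorname{Im}x|\le\pi/2$ we have $|1+\beta\exp(x)|\ge1$. Thus $g$ is analytic and bounded, uniformly in $\beta$, in a fixed ellipse with foci $\pm\mu$. By Bernstein's theorem (Trefethen 2013, Theorem 8.1), its $t$th Chebyshev coefficient on $[-\mu,\mu]$ is at most $C\exp(-ct)$ in absolute value. Let $g_k$ be the Chebyshev series truncated at degree $k$, and let $B_k=\nu g_k(\Theta)$, applied entrywise. Then
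\[
\|B_k-P\|_F\le C\nu N\exp(-ck).
\]
Note that $\Theta_{ij}=x_i^\top y_j$, where $x_i=(\alpha_i,1,z_i^\top)^\top$ and $y_j=(1,\alpha_j,z_j^\top)^\top$ have squared norms at most $\mu$.

In case (i), counting monomials in the coordinates of $x_i$ gives $\operatorname{rank}B_k\le(k+1)^{d_0+2}$. Take $k=\lceil C'\log N\rceil$ with $C'$ large. For large $N$, we then have $\|B_k-P\|_F\le\nu$ and $\operatorname{rank}B_k\le N^\gamma\le r$. So \eqref{Lam} is $O_p(N^{2-\gamma}\log N)$.

In case (ii), write $g_k(x)=\sum_{t\le k}b_t(x/\mu)^t$. By the three-term recurrence, the absolute coefficients of the $t$th Chebyshev polynomial sum to at most $3^t$, so $\sum_t|b_t|\le C3^k$. The entries $(\Theta_{ij}/\mu)^t$ are inner products of tensor powers of $\mu^{-1/2}x_i$ and $\mu^{-1/2}y_j$, which have norm at most one. They therefore form a matrix of nuclear norm at most $N$, and $\|B_k\|_*\le C\nu N3^k$. The best rank-$r$ approximation of $B_k$ has squared Frobenius error at most $\|B_k\|_*^2/r$. With $k=\lfloor(\log_3N)/8\rfloor$ and $r=N^{1/2-o(1)}$, we get
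\[
\min_{\operatorname{rank}B\le r}\|B-P\|_F^2\le C\nu^2\big(N^{2-c}+N^{7/4+o(1)}\big).
\]

In both cases, \eqref{Lam} gives $M^2(1+\Lambda)=O_p(N^{2-c'})$ for some $c'>0$. Hence $\tau=O_p(\rho N^{1-c'/2}\log^2N)=o_p(N\rho)$, as required.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arlot, S. (2008). $V$-fold cross-validation improved: $V$-fold penalization. arXiv:0802.0566.
\item Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. {\it Annals of Statistics} 52. arXiv:2201.04315.
\item Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. {\it ICML}.
\item Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. {\it Annals of Statistics} 46.
\item Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. {\it Annals of Statistics} 43.
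\item Chen, Y., Tang, W. and Du, J.-H. (2026). Adaptive weighting for statistical network estimation with proxy embeddings. arXiv:2607.05774.
\item Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.
\item Dykstra, R. L. (1983). An algorithm for restricted least squares regression. {\it JASA} 78.
\item Feldman, V., Kale, S., Majid, M. and Talwar, K. (2026). Data-dependent probability estimation via sample amplification. arXiv:2611.28399.
\item Gonen, A. and Shalev-Shwartz, S. (2018). Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. {\it JMLR} 18.
\item Hansen, B. E. (2007). Least squares model averaging. {\it Econometrica} 75.
\item Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. {\it Journal of Econometrics} 167.
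\item Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. {\it JASA} 97.
\item Koren, T. and Levy, K. (2015). Fast rates for exp-concave empirical risk minimization. {\it NeurIPS}.
\item Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. {\it Annals of Statistics} 43.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory of Probability and Its Applications} 35.
\item Li, T. and Le, C. M. (2024). Network estimation by mixing: adaptivity and more. {\it JASA} 119. arXiv:2106.02803.
\item Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. {\it Biometrika} 107.
\item Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. {\it JMLR} 21.
\item Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
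\item Qiu, Y. and Zhang, X. (2025). A transfer learning framework for multilayer networks via model averaging. arXiv:2506.12455.
\item Trefethen, L. N. (2013). {\it Approximation Theory and Approximation Practice}. SIAM.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. {\it ICML}.
\item Zhang, Y., Liao, J., Fan, X., Fang, K. and Yang, Y. (2025). Network model averaging prediction for latent space models by $K$-fold edge cross-validation. arXiv:2505.22289.
\end{list}

\end{document}
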